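\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\Hs}{\mathsf H}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
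\newcommand{\bD}{\mathbf D}
\newcommand{\bH}{\mathbf H}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\tW}{\widetilde W}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cent}{\mathrm{cent}}
\newcommand{\dec}{\mathrm{dec}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Two-sided bounds on the price of decentralization in heterogeneous
linear--quadratic network control with additive private and common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the price of decentralization, that is, the difference between the
decentralized and centralized optimal social costs, for $N$ heterogeneous
linear--quadratic agents with common noise and random coefficients on a finite
horizon. Each agent observes the common noise and some linear functionals of the
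state, and may use any nonlinear strategy. Signaling through the dynamics is
therefore allowed. We assume that the initial state is deterministic and that the
private noise is additive and acts in every controlled direction. We bound the
price above and below by the error made in Kalman filtering the centralized
optimal control. The two factors are explicit functions of one overlap parameter,
and tend to one when it tends to zero. They are bounded uniformly in $N$ for dense
interactions when agents observe their own states, and for two classes of
networks of arbitrary density when the noise is nondegenerate. An example shows
that some restriction on the overlap is necessary. We then consider identical
scalar agents on an undirected network $G$ with $\|G\|\le1$, each observing its
own state and its local field. Under a nondegeneracy condition on the Riccati
solution, the price is comparable with the mean squared distance from a row of
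$G^2$ to the span of the corresponding rows of $\Id$ and $G$. On $\Delta$-regular
graphs of girth at least seven it equals $\kappa\Delta^{-2}+O(\Delta^{-7/3})$,
with an explicit constant $\kappa$.
\end{abstract}

\section{Introduction}

A linear--quadratic Gaussian problem with one controller is solved by a Riccati
equation and a Kalman filter. With several controllers holding different
information, a control can also be used to tell something to the others. Linear
strategies remain optimal under partially nested information \cite{HoChu}, but
Witsenhausen's counterexample \cite{Wit68} shows that this fails in general, and
the loss from using them can be an arbitrarily large factor \cite{MitterSahai}.
Lower bounds valid for all strategies are hard to obtain. Constant-factor results
are known for certain problems with two controllers \cite{GroverParkSahai,ParkSahai},
and computable bounds follow from enlarging the information until it is partially
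nested \cite{LinBitar}.

Mean-field theory avoids this difficulty by constructing decentralized strategies
whose cost approaches the centralized one as the population grows \cite{HCM}. For
exchangeable linear--quadratic agents the loss per agent is $O(1/N)$
\cite{HuangYang}, and it vanishes if the empirical means of all subpopulations are
shared \cite{ArabneydiMahajan}. Jackson and Lacker \cite{JacksonLacker} obtain
non-asymptotic upper bounds for convex problems with decoupled dynamics and
own-state feedback, of order $1/\Delta$ on $\Delta$-regular graphs. They point to
coupled dynamics and common noise as obstacles to their method. On graphs of
bounded degree, convergence of decentralized values is studied in
\cite{Graphings}. On graphs of slow growth, upper bounds for spatially truncated
controllers are given in \cite{Shin,ZhouMatias}.

Our starting point is the work of Ahmed \cite{Ahmed}, who compares the exact
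Riccati system of a heterogeneous finite population with common noise to its
graphon limit. In his decentralized class each agent observes its own state, its
own noise and the common noise. He shows that the price of decentralization tends
to zero, with a bound which is at best of order $N^{-1/2}$. He also notes that the
finite decentralized problem itself calls for filtering or dynamic-team arguments
\cite[Remark~4.2]{Ahmed}.

We ask for the actual size of this price. An agent who sees its state and its noise
can recover its drift, hence the weighted average of the other states acting on
it. We call this average the local field. It is observed without additional noise
and it responds to the controls of the neighbors, so the information structure is
nonclassical. Moreover, many agents may observe almost the same field, and one
signal may then serve all of them. A lower bound has to account for every such
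use of the network.

The \textbf{main contributions} are the following.
\begin{enumerate}
\item Let $\Pc$ be the price and $\Ec$ the mean squared error with which the
agents can filter their centralized optimal controls along the centralized
optimal trajectory. For additive private noise acting in every controlled
direction, and for every linear observation structure, we prove
\[
\frac{\Ec}{(1+\sqrt\mu)^2}\ \le\ \Pc\ \le\
\Big(\sum_{n\ge0}\frac{\mu^{n/2}}{\sqrt{n!}}\Big)^2\Ec
\]
(Theorem~\ref{thm:main}). The parameter $\mu$ measures the overlap between the
observations and needs of different agents. Both $\Ec$ and $\mu$ are computed from
the centralized solution, and the upper bound is achieved by an affine strategy.

\item We bound $\mu$ independently of $N$ in three regimes
(Theorem~\ref{thm:regimes}): dense interactions with observed own states; fixed
observations shared by boundedly many agents; and scalar agents observing their
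local fields on a network of any density that satisfies a balance condition. The
last two require nondegenerate noise. In these regimes no signaling scheme reduces
the \emph{excess} cost of the certainty-equivalent strategy by more than a constant
factor. Without a restriction on the overlap this is false
(Proposition~\ref{prop:index}). For graphon limits with nondegenerate noise and a
fixed drift kernel of full row rank, we obtain a necessary and sufficient
condition for the price to be of exact order $1/N$ (Corollary~\ref{cor:graphon}).

\item For identical scalar agents on a symmetric network $G$ with $\|G\|\le1$,
and under an explicit nondegeneracy condition, local-field information has price
\[
\Pc\asymp\frac1N\sum_{i=1}^N\dist^2\big(G^2e_i,\ \spn(e_i,Ge_i)\big),
\]
with constants independent of $N$ and $G$ (Theorem~\ref{thm:law}). Among
$\Delta$-regular graphs, this is zero for cliques, of order $\Delta^{-2}$ for girth
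at least five, and of order $\Delta^{-1}$ for complete bipartite graphs. The
theorem also covers $k$ rounds of local averaging.

\item In the same scalar model, on $\Delta$-regular graphs of girth at least
$2k+5$, we find the leading term of the price over all nonlinear strategies. It is
$\kappa_k\Delta^{-k-1}$, with an explicit $\kappa_k$ (Theorem~\ref{thm:girth}).
\end{enumerate}

The lower bound rests on two observations. First, the excess cost of a strategy
controls the relative entropy between its trajectories and the centralized optimal
ones. Second, the Gaussian Brascamp--Lieb inequality limits how many agents can
profit from a given amount of entropy. The tools are classical: change of measure
in team problems \cite{Wit88,GroverParkSahai}, the variational formula of Bou\'e and
Dupuis \cite{BoueDupuis,Lehec}, and the Brascamp--Lieb inequality with its entropic
interpretation \cite{BL,CarlenCordero,CDP}. To our knowledge, they have not been
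combined before to determine the excess cost of a given nonclassical team
uniformly in the number of agents.

Our model is more general than that of \cite{Ahmed} in its networks and
observations, but more restrictive in its noise. We do not treat volatilities
depending on the state or the control, and the initial state is deterministic.
Constants depend on the horizon. We also read the information class of
\cite{Ahmed} in a strictly causal sense, for the reason given in
Remark~\ref{rem:circular}.

Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:problem}
formulates the problem. Section~\ref{sec:central} recalls the centralized solution
and defines $\Ec$ and $\mu$. Section~\ref{sec:comparison} proves the comparison
theorem, and Section~\ref{sec:overlap} bounds the overlap. Undirected networks are
treated in Section~\ref{sec:networks}.

\section{Notations and functional framework}\label{sec:notation}

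\begin{itemize}
\item There are $N$ agents, with states in $\R^d$ and controls in $\R^m$. We work
on the completed canonical space of independent Brownian motions $W^0$ in
$\R^{d_0}$ and $W^1,\dots,W^N$ in $\R^{d_1}$, and write $W=(W^1,\dots,W^N)$. The
filtrations generated by $W^0$ and by $(W^0,W)$ are $\F^0=(\Fc^0_t)$ and $\F$. All
$\sigma$-fields are completed.

\item We write $|\cdot|$ for Euclidean norms, $|\cdot|_{\rm F}$ for the Frobenius
norm, and $\|\cdot\|$ for operator and Hilbert norms. The semidefinite order is
$\preceq$, and $(e_i)$ is the canonical basis. Projections are orthogonal.

\item The index $a\in\{1,\dots,Nm\}$ runs over the scalar components of the
control, and $i(a)$ is the agent who chooses component $a$.

\item We set $\Hs=L^2([0,T];\R^{Nd_1})$. For a subspace $S\subset\R^{Nd_1}$, the
space $L^2([0,t];S)$ is embedded in $\Hs$ by extension by zero. For $f\in\Hs$,
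$f\otimes f$ is the operator $y\mapsto\langle f,y\rangle f$.

\item We set $\Xi(\mu)=\sum_{n\ge0}\mu^{n/2}/\sqrt{n!}$, which is finite for all
$\mu\ge0$.

\item The letters $c,C$ denote positive constants depending only on $T,d,m$ and on
the bounds $L,\gamma$ below, and $x\asymp y$ means $cy\le x\le Cy$. These constants
never depend on $N$.
\end{itemize}

\section{Problem formulation of the finite-population team}\label{sec:problem}

\paragraph{State equation and cost.}
Let $\Ac$ be the set of $\F$-progressive, $\R^{Nm}$-valued processes $\alpha$ with
$\E\int_0^T|\alpha_t|^2dt<\infty$. The state $X=(X^1,\dots,X^N)$ solves
\begin{equation}\label{eq:state}
dX_t=\big[A_t+(\bB_t+G^B_t)X_t+\bC_t\alpha_t\big]dt+\bD_t\,dW_t+\Sigma^0_t\,dW^0_t,
\qquad X_0=\xi\in\R^{Nd},
\end{equation}
and the social cost is
\[
J(\alpha)=\frac1N\E\Big[\int_0^T\!\big(\langle X_t,(\bQ_t+G^Q_t)X_t\rangle
+\langle\alpha_t+\iota_t,\bR_t(\alpha_t+\iota_t)\rangle\big)dt
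+\langle X_T,(\bH+G^H)X_T\rangle\Big].
\]
Bold matrices are block diagonal, with one block $B^i,C^i,\dots$ for each agent. The
matrices $G^B,G^Q,G^H$ describe the interactions and include their normalization.
In \cite{Ahmed} their blocks are $N^{-1}$ times the values of a kernel.

\begin{Assumption}\label{ass:main}
The running coefficients are bounded and $\F^0$-progressive, and $\bH,G^H$ are
$\Fc^0_T$-measurable. There are constants $L\ge1$ and $\gamma>0$ such that:
\begin{enumerate}
\item[(i)] $\bR$ is symmetric positive definite, and $\bQ$, $\bH$, $\bQ+G^Q$,
$\bH+G^H$ are symmetric non-negative;
\item[(ii)] $\bB,\bC,\bD,\bQ,\bH,\bR,\bR^{-1},G^B,G^Q,G^H$ have operator norm at most $L$;
\item[(iii)] $\bC_t\bR_t^{-1/2}=\bD_t\Gamma_t$ for an $\F^0$-progressive process
$\Gamma$ with $\|\Gamma_t\|\le\gamma$.
\end{enumerate}
\end{Assumption}

Condition (iii) says that every controlled direction is noisy. It allows $\bD$ to
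be degenerate. Assumption~\ref{ass:main} is in force throughout.

\begin{Definition}[Observation structure and price]\label{def:price}
An observation structure is a family of bounded $\F^0$-progressive matrix processes
$\mathsf O^1,\dots,\mathsf O^N$, each with $Nd$ columns. The information of agent $i$
is
\[
\Yc^i_t=\Fc^0_t\vee\sigma(Y^i_s:s\le t),\qquad Y^i_s=\int_0^s\mathsf O^i_rX_r\,dr .
\]
The set $\Ac^{\dec}$ consists of those $\alpha\in\Ac$ for which $\alpha^i_t$ is
$\Yc^i_t$-measurable, for every $i$ and almost every $t$. We define
\[
V^{\cent}=\inf_{\Ac}J,\qquad V^{\dec}=\inf_{\Ac^{\dec}}J,\qquad \Pc=V^{\dec}-V^{\cent}.
\]
The \emph{local-field structure} is given by $\mathsf O^i_tX=(X^i,(G^B_tX)^i)$.
\end{Definition}

When $\mathsf O^i$ is constant, observing $Y^i$ amounts to observing the path of
$\mathsf O^iX$. The filtration $(\Yc^i_t)$ depends on the controls of all agents.

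\begin{Remark}[Own state and own noise]\label{rem:circular}
In \cite[Definition~11.1]{Ahmed}, $\alpha^i$ is required to be adapted to
$\mathcal X^i_t=\Fc^0_t\vee\sigma(X^i_s,W^i_s:s\le t)$. Read literally, this allows a
control to be recovered from its own effect. For example, if $G^B=0$ and $C^i$ is
injective, then $\int_0^t\alpha^i_sds$ is $\mathcal X^i_t$-measurable for every
$\alpha\in\Ac$. Such circularity is familiar from the separation principle
\cite{GeorgiouLindquist}, and an arbitrarily small delay removes it.
Proposition~\ref{prop:delay} shows that our bounds for the local-field structure
apply to the class so obtained.
\end{Remark}

\section{Centralized solution and Gaussian representation}\label{sec:central}

\subsection{Fundamental relation}

We use the following known result; see \cite{Bismut,Tang} and
\cite[Proposition~7.3, Theorems~7.4 and~7.5]{Ahmed}. Our matrix $P$ is $N$ times the
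one in \cite{Ahmed}. The dimension of the additive noise plays no role.

\begin{Proposition}[Fundamental relation]\label{prop:fund}
Set $\mathbf S=\bC\bR^{-1}\bC^\top$. The equation
\[
dP_t=-\big[\bQ_t+G^Q_t+(\bB_t+G^B_t)^\top P_t+P_t(\bB_t+G^B_t)-P_t\mathbf S_tP_t\big]dt
+Z_t\,dW^0_t,\qquad P_T=\bH+G^H,
\]
has a unique solution with $P$ bounded and non-negative and $Z$ square-integrable.
Let $K=\bR^{-1/2}\bC^\top P$. There is a square-integrable $\F^0$-progressive process
$\chi$ such that, for every $\alpha\in\Ac$,
\begin{equation}\label{eq:fund}
J(\alpha)-V^{\cent}=\frac1N\E\int_0^T|u_t|^2dt,\qquad
u_t:=\bR_t^{1/2}\alpha_t+K_tX_t+\chi_t .
\end{equation}
\end{Proposition}

Comparison with the zero control in the homogeneous problem gives $\|P_t\|\le C$,
hence $\|K_t\|\le C$. We denote by $K^a_t\in\R^{Nd}$ the $a$-th row of $K_t$.

\subsection{Filtering error and overlap}

Set $M=\bB+G^B-\bC\bR^{-1/2}K$, and let $\Phi$ solve $\dot\Phi=M\Phi$ with
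$\Phi_0=\Id$. Let $\bar X$ be the $\F^0$-adapted solution of
\[
d\bar X_t=\big(A_t-\bC_t\bR_t^{-1/2}\chi_t+M_t\bar X_t\big)dt+\Sigma^0_t\,dW^0_t,
\qquad\bar X_0=\xi .
\]
For any $\alpha\in\Ac$, Assumption~\ref{ass:main}(iii) shows that $x=X-\bar X$ satisfies
\begin{equation}\label{eq:x}
dx_t=M_tx_t\,dt+\bD_t\,d\tW_t,\qquad x_0=0,\qquad
\tW_t:=W_t+\int_0^t\Gamma_su_s\,ds .
\end{equation}
Conversely, every $u\in\Ac$ comes from exactly one $\alpha\in\Ac$: solve
\eqref{eq:x}, then read $\alpha$ from \eqref{eq:fund}. The centralized optimal
control $\alpha^*$ corresponds to $u=0$.

For an $\Fc^0_T$-measurable random element $f$ of $\Hs$, put
\[
W(f)=\int_0^T\langle f(s),dW_s\rangle,\qquad \tW(f)=W(f)+\langle f,\Gamma u\rangle_{\Hs}.
\]
The integral is well defined because $W$ is independent of $W^0$. The map
$f\mapsto\tW(f)$ is linear and continuous in probability. By variation of constants,
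\begin{equation}\label{eq:h}
\langle v,x_t\rangle=\tW(h_t[v]),\qquad
h_t[v](s):=\mathbf 1_{\{s\le t\}}\bD_s^\top(\Phi_t\Phi_s^{-1})^\top v,\qquad
\|h_t[v]\|^2\le Ct|v|^2 .
\end{equation}
Hence the $\ell$-th component of $Y^i_s-\int_0^s\mathsf O^i_r\bar X_rdr$ is
$\tW\big(\int_0^sh_r[(\mathsf O^i_r)^\top e_\ell]\,dr\big)$. We define
\[
\Hs^i_t=\overline{\spn}\Big\{\int_0^sh_r[(\mathsf O^i_r)^\top e_\ell]\,dr:\ s\le t,\
\ell\text{ arbitrary}\Big\},\qquad \Hs^0_t=\bigcap_{i=1}^N\Hs^i_t .
\]
These random subspaces of $\Hs$ do not depend on the control, and their elements
vanish on $(t,T]$. Rational $s$ suffice to generate $\Hs^i_t$. The Gram--Schmidt
procedure therefore gives $\F^0$-progressive processes $\varphi^i_{t,n}$ whose
nonzero values form an orthonormal basis of $\Hs^i_t$, and for every control
\begin{equation}\label{eq:Y}
\Yc^i_t=\Fc^0_t\vee\sigma\big(\tW(\varphi^i_{t,n}):n\ge1\big).
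\end{equation}
In particular, $\tW(f)$ is $\Yc^i_t$-measurable whenever $f\in\Hs^i_t$ is
$\Fc^0_t$-measurable.

\begin{Definition}[Filtering error and overlap]\label{def:overlap}
Let $\rho^a_t$ be the component of $h_t[K^a_t]$ orthogonal to $\Hs^{i(a)}_t$. Let
$\mathsf E^a_t$ be the projection onto $(\Hs^{i(a)}_t\ominus\Hs^0_t)\oplus\R\rho^a_t$.
The filtering error is
\[
\Ec=\frac1N\E\int_0^T\sum_a\|\rho^a_t\|^2dt .
\]
The overlap $\lambda$ is the smallest constant such that
\begin{equation}\label{eq:overlap}
\sum_a\|\rho^a_t\|^2\,\mathsf E^a_t\preceq\lambda\,\Id,\qquad dt\otimes d\mathbb P\text{-a.e.}
\end{equation}
We set $\mu=\gamma^2T\lambda$.
\end{Definition}

Under $\alpha^*$ we have $\tW=W$, and the variables in \eqref{eq:h} and \eqref{eq:Y}
are jointly Gaussian given $\Fc^0_t$. Writing $\Yc^{i,*}_t$ for the information
generated under $\alpha^*$, we get
\[
\Ec=\frac1N\sum_{i=1}^N\E\int_0^T\Big|(R^i_t)^{1/2}
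\big(\alpha^{*,i}_t-\E[\alpha^{*,i}_t\mid\Yc^{i,*}_t]\big)\Big|^2dt .
\]
The overlap is finite. It lies between the essential suprema of
$\max_a\|\rho^a_t\|^2$ and of $\sum_a\|\rho^a_t\|^2$.

\subsection{Affine strategies}

\begin{Lemma}[Affine strategies]\label{lem:affine}
Let $\varrho^a$ be bounded $\F^0$-progressive $\Hs$-valued processes such that,
almost everywhere,
\[
h_t[K^a_t]-\varrho^a_t\in\Hs^{i(a)}_t,\qquad
\sum_a\varrho^a_t\otimes\varrho^a_t\preceq\lambda'\,\Id .
\]
There is a unique $\alpha\in\Ac$ with $u^a_t=\tW(\varrho^a_t)$ for all $a$. It belongs
to $\Ac^{\dec}$, and
\[
J(\alpha)-V^{\cent}\le\Xi(\gamma^2T\lambda')^2\,
\frac1N\E\int_0^T\sum_a\|\varrho^a_t\|^2dt .
\]
We call such a control an affine strategy.
\end{Lemma}

\begin{proof}
Each $\varrho^a_t$ vanishes on $(t,T]$. Set $\zeta^a_t=W(\varrho^a_t)$. If $(f_n)$ is a
deterministic orthonormal basis of $\Hs$, then
$\zeta^a_t=\sum_n\langle\varrho^a_t,f_n\rangle\int_0^t\langle f_n,dW\rangle$ in
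$L^2(dt\otimes d\mathbb P)$. Thus $\zeta$ has a progressive version, and
$\E|\zeta_t|^2=\E\sum_a\|\varrho^a_t\|^2$.

The equation for $u$ reads $u=\zeta+\Vc u$, where
$(\Vc v)^a_t=\langle\varrho^a_t,\Gamma v\rangle_{\Hs}$. By hypothesis,
$|(\Vc v)_t|^2\le\lambda'\gamma^2\int_0^t|v_s|^2ds$. Iteration gives, pathwise,
\begin{equation}\label{eq:volterra}
\int_0^T|(\Vc^nv)_t|^2dt\le\frac{(\gamma^2T\lambda')^n}{n!}\int_0^T|v_t|^2dt .
\end{equation}
Hence $u=\sum_{n\ge0}\Vc^n\zeta$ is the unique solution. It is progressive, and
\eqref{eq:fund} gives the cost bound. Finally, \eqref{eq:fund} and \eqref{eq:h} yield
\[
(\bR_t^{1/2}\alpha_t)^a=-\langle K^a_t,\bar X_t\rangle-\chi^a_t
-\tW\big(h_t[K^a_t]-\varrho^a_t\big).
\]
The right-hand side is $\Yc^{i(a)}_t$-measurable. Since $\bR$ is block diagonal,
$\alpha\in\Ac^{\dec}$.
\end{proof}

The choice $\varrho=\rho$ defines the \emph{certainty-equivalent strategy}
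$\alpha^{\rm ce}$. Each agent applies to its actual observations the Kalman filter
designed for the centralized optimal trajectory. All upper bounds in our theorems
are obtained from affine strategies. The next statement, proved in
Appendix~\ref{app:delay}, therefore transfers our bounds to the information class of
Remark~\ref{rem:circular}.

\begin{Proposition}[Strictly causal use of own state and own noise]\label{prop:delay}
Consider the local-field structure, and suppose that every $D^i_t$ is injective. For
$\delta>0$, let $\Ac^\delta$ consist of those $\alpha\in\Ac$ for which $\alpha^i_t$ is
$\Fc^0_t\vee\mathcal X^i_{(t-\delta)^+}$-measurable, for every $i$ and almost every $t$.
Then
\[
V^{\dec}\le\inf_{\delta>0}\inf_{\Ac^\delta}J\le\inf\{J(\alpha):\alpha\text{ affine}\}.
\]
\end{Proposition}

\section{Comparison of the price with the filtering error}\label{sec:comparison}

We need two facts about the Wiener measure $\mathbb W$ on $C([0,T];\R^{Nd_1})$. We
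write $\omega(f)$ for the Wiener integral of $f\in\Hs$.

\begin{Lemma}[Entropy bound {\cite[Proposition~1 and equation~(2)]{Lehec}}]\label{lem:entropy}
Let $\vartheta$ be progressive with $\E\int_0^T|\vartheta_t|^2dt<\infty$. The law of
$W+\int_0^\cdot\vartheta_tdt$ is absolutely continuous with respect to $\mathbb W$.
For every measurable $F\ge0$,
\[
\E F\Big(W+\int_0^\cdot\vartheta_t\,dt\Big)+\frac12\E\int_0^T|\vartheta_t|^2dt
\ge-\log\int e^{-F}d\mathbb W .
\]
\end{Lemma}

\begin{Lemma}[Gaussian Brascamp--Lieb inequality]\label{lem:BL}
Let $\mathsf E_a$ be finitely many projections of $\Hs$, and let $w_a>0$ satisfy
$\sum_aw_a\mathsf E_a\preceq\Id$. Let $F_a$ take values in $[0,1]$ and be measurable
with respect to $\sigma(\omega(f):f\in\operatorname{Ran}\mathsf E_a)$. Then
\[
\int\prod_aF_a^{w_a}\,d\mathbb W\le\prod_a\Big(\int F_a\,d\mathbb W\Big)^{w_a}.
\]
\end{Lemma}

\begin{proof}
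Let $Z_a$ be centered, jointly Gaussian, finite-dimensional vectors whose joint
covariance is at most $\diag(w_a^{-1}\operatorname{Cov}Z_a)$. By
\cite[Theorem~1(i)]{CDP}, the inequality holds for non-negative functions $F_a(Z_a)$.

Take for $Z_a$ the Wiener integrals of the first $n$ vectors of an orthonormal basis
of $\operatorname{Ran}\mathsf E_a$, or of all of them if there are fewer. Let $U_a$ be
the corresponding coordinate map on $\Hs$, and let $U=(U_a)_a$. Then
$U^*\diag(w_a)U\preceq\sum_aw_a\mathsf E_a\preceq\Id$. Equivalently, the joint
covariance $UU^*$ is at most $\diag(w_a^{-1})$. Apply the finite-dimensional
inequality to the conditional expectations of $F_a$ given $Z_a$. The result follows
as $n\to\infty$ by bounded martingale convergence.
\end{proof}

\begin{Theorem}[Comparison theorem]\label{thm:main}
Under Assumption~\ref{ass:main}, for every $N$ and every observation structure,
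\[
\frac{\Ec}{(1+\sqrt\mu)^2}\ \le\ \Pc\ \le\ J(\alpha^{\rm ce})-V^{\cent}\ \le\ \Xi(\mu)^2\,\Ec .
\]
\end{Theorem}

\begin{proof}
Since $\rho^a_t\otimes\rho^a_t\preceq\|\rho^a_t\|^2\mathsf E^a_t$, the upper bound is
Lemma~\ref{lem:affine} with $\lambda'=\lambda$. If $\lambda=0$ then $\Ec=0$, so we
assume $\lambda>0$ for the lower bound. Fix $\alpha\in\Ac^{\dec}$ and $\theta>0$. Fix
also a time $t$ at which every $\alpha^i_t$ is $\Yc^i_t$-measurable and
\eqref{eq:overlap} holds almost surely. Almost every $t$ has these properties.

\medskip\noindent\textit{Step 1: form of the control error.}
By \eqref{eq:fund} and \eqref{eq:h},
\[
u^a_t=\Big[(\bR_t^{1/2}\alpha_t)^a+\langle K^a_t,\bar X_t\rangle+\chi^a_t
+\tW\big(h_t[K^a_t]-\rho^a_t\big)\Big]+\tW(\rho^a_t).
\]
The bracket is $\Yc^{i(a)}_t$-measurable. By \eqref{eq:Y}, it is almost surely a Borel
function of $W^0$ and of $(\tW(\varphi^{i(a)}_{t,n}))_n$.

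Now freeze the path of $W^0$. For almost every such path, the subspaces $\Hs^i_t$ and
the vectors $\rho^a_t$ are deterministic, $W$ is a Brownian motion, and $\Gamma u$ is a
square-integrable progressive drift. The law of $\tW$ is then absolutely continuous
with respect to $\mathbb W$, so $\tW(f)$ is the Wiener integral $\omega(f)$ evaluated at
$\omega=\tW$. Consequently $\theta|u_t|^2=F(\tW)$, where
\[
F(\omega)=\theta\sum_a\big(\psi^a(\omega)+\omega(\rho^a_t)\big)^2
\]
and $\psi^a$ is measurable with respect to $\sigma(\omega(f):f\in\Hs^{i(a)}_t)$.

\medskip\noindent\textit{Step 2: an exponential estimate under $\mathbb W$.}
For each $a$ with $\rho^a_t\ne0$, set
\[
w_a=\frac{\|\rho^a_t\|^2}{\lambda},\qquad
F_a=\exp\Big(-\frac{\theta}{w_a}\big(\psi^a+\omega(\rho^a_t)\big)^2\Big).
\]
Then $e^{-F}\le\prod_aF_a^{w_a}$, and $\sum_aw_a\mathsf E^a_t\preceq\Id$ by
\eqref{eq:overlap}. If $\zeta$ is centered Gaussian with variance $\sigma^2$, then for
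all $\beta>0$ and $y\in\R$,
\[
\E e^{-\beta(y+\zeta)^2}
=\frac{\exp\big(-\beta y^2/(1+2\beta\sigma^2)\big)}{\sqrt{1+2\beta\sigma^2}}
\le(1+2\beta\sigma^2)^{-1/2}.
\]
Let $\mathcal G=\sigma(\omega(f):f\in\Hs^0_t)$. Under $\mathbb W$, the variable
$\omega(\rho^a_t)$ is independent of $(\psi^a,\mathcal G)$, because
$\rho^a_t\perp\Hs^{i(a)}_t\supset\Hs^0_t$. Therefore
\[
\E_{\mathbb W}[F_a\mid\mathcal G]\le(1+2\theta\lambda)^{-1/2}.
\]
The Wiener integrals over $\Hs^0_t$ are independent of those over its orthogonal
complement. Once the former are frozen, $F_a$ depends only on the integrals over
$\operatorname{Ran}\mathsf E^a_t$. We may thus apply Lemma~\ref{lem:BL} conditionally on
$\mathcal G$. Together with $\log(1+y)\ge y/(1+y)$, this gives
\begin{equation}\label{eq:laplace}
-\log\int e^{-F}d\mathbb W\ge\frac{\log(1+2\theta\lambda)}{2\lambda}\sum_a\|\rho^a_t\|^2
\ge\frac{\theta}{1+2\theta\lambda}\sum_a\|\rho^a_t\|^2 .
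\end{equation}
The right-hand side does not depend on the strategy.

\medskip\noindent\textit{Step 3: return to the controlled law.}
Apply Lemma~\ref{lem:entropy} with $\vartheta=\Gamma u$, use \eqref{eq:laplace}, and
integrate over the path of $W^0$:
\[
\theta\,\E|u_t|^2+\frac{\gamma^2}{2}\E\int_0^T|u_s|^2ds
\ge\frac{\theta}{1+2\theta\lambda}\,\E\sum_a\|\rho^a_t\|^2 .
\]
Integrating in $t$ and using \eqref{eq:fund}, we obtain
\[
\Big(1+\frac{\gamma^2T}{2\theta}\Big)(1+2\theta\lambda)\big(J(\alpha)-V^{\cent}\big)\ge\Ec .
\]
For $2\theta=\gamma\sqrt{T/\lambda}$, each of the first two factors equals
$1+\sqrt\mu$. Taking the infimum over $\alpha$ completes the proof.
\end{proof}

\section{Uniform bounds on the overlap}\label{sec:overlap}

\subsection{Fixed observation spaces}

Under the following assumption, both $\Ec$ and $\lambda$ can be estimated from the rows
of $K$, without solving a filtering problem.

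\begin{Assumption}\label{ass:fixed}
One has $d_1=d$ and $\|\bD_t^{-1}\|\le L$. Each $\mathsf O^i$ is deterministic and
constant in time, with row space $S_i\subset\R^{Nd}$.
\end{Assumption}

Fix a subspace $S_0$ contained in every $S_i$; unless stated otherwise, $S_0=\{0\}$. Let
$\Pi_i$ be the projection onto $S_i\ominus S_0$, and let $r^a_t$ be the component of
$K^a_t$ orthogonal to $S_{i(a)}$. We set
\[
\Dc=\frac1N\E\int_0^Tt\sum_a|r^a_t|^2dt,\qquad
\Lambda=\esssup_{t,\omega}\Big\|\sum_a\big(|r^a_t|^2\Pi_{i(a)}+r^a_t(r^a_t)^\top\big)\Big\| .
\]
The \emph{truncated feedback} $\alpha^{\rm tr}$ is the affine strategy with
$\varrho^a_t=h_t[r^a_t]$. It acts on $X-\bar X$ through the projection of $K^a_t$ onto
$S_{i(a)}$.

\begin{Proposition}\label{prop:fixed}
Under Assumptions~\ref{ass:main} and~\ref{ass:fixed},
\[
\Ec\asymp\Dc,\qquad\lambda\le C\Lambda,\qquad
J(\alpha^{\rm tr})-V^{\cent}\le C\,\Xi(C\Lambda)^2\,\Dc .
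\]
\end{Proposition}

\begin{proof}
Define an operator on $\Hs$ by
\begin{equation}\label{eq:T}
(\Tc f)(s)=\bD_s^\top\Big(f(s)+\int_s^T(M_r\Phi_r\Phi_s^{-1})^\top f(r)\,dr\Big).
\end{equation}
The integral term is a Volterra operator whose kernel has norm at most $C$. The Neumann
series gives $\|\Tc\|+\|\Tc^{-1}\|\le C$. Since $\dot\Phi=M\Phi$, we have
$\Tc(\mathbf 1_{[0,t]}v)=h_t[v]$. The map $s\mapsto h_s[v]$ is continuous, so $\Hs^i_t$ is
the closed span of the vectors $h_s[v]$ with $s\le t$ and $v\in S_i$. Hence
\begin{equation}\label{eq:HT}
\Hs^i_t=\Tc L^2([0,t];S_i),\qquad
\|\rho^a_t\|=\inf\big\{\|\Tc f\|:f\in\mathbf 1_{[0,t]}r^a_t+L^2([0,t];S_{i(a)})\big\}.
\end{equation}
It follows that $\|\rho^a_t\|^2\asymp t|r^a_t|^2$, and thus $\Ec\asymp\Dc$.

To bound $\lambda$, it suffices to test \eqref{eq:overlap} on vectors $y\perp\Hs^0_t$.
Since $\Hs^0_t\supset\Tc L^2([0,t];S_0)$, the function $\phi=\Tc^*y$ then takes values in
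$S_0^\perp$ on $[0,t]$. Suppose $r^a_t\ne0$. A unit vector in
$\operatorname{Ran}\mathsf E^a_t$ has the form $\Tc f$, with
$f\in L^2([0,t];S_{i(a)}\oplus\R r^a_t)$ and $\|f\|\le C$. Its scalar product with $y$ is
$\langle f,\phi\rangle$. Therefore
\[
\|\mathsf E^a_ty\|^2\le C\int_0^t\Big(|\Pi_{i(a)}\phi(s)|^2
+\frac{\langle r^a_t,\phi(s)\rangle^2}{|r^a_t|^2}\Big)ds .
\]
Multiply by $\|\rho^a_t\|^2\le C|r^a_t|^2$ and sum over $a$. The result is at most
$C\Lambda\|\phi\|^2\le C\Lambda\|y\|^2$.

Finally, $\sum_ar^a_t(r^a_t)^\top\preceq\Lambda\,\Id$ and \eqref{eq:h} give
$\sum_ah_t[r^a_t]\otimes h_t[r^a_t]\preceq C\Lambda\,\Id$. The last assertion now follows
from Lemma~\ref{lem:affine}.
\end{proof}

\subsection{Three regimes with bounded overlap}

Let $P^{\rm loc}$ and $K^{\rm loc}$ be the block-diagonal Riccati solution and gain
obtained by setting $G^B=G^Q=G^H=0$.

\begin{Lemma}[Interaction part of the gain]\label{lem:rows}
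Let $\Theta$ be the projection onto the state coordinates of a fixed set of agents.
Suppose that, for a constant $\beta$,
\[
|\Theta G^B_t|_{\rm F}+|\Theta(G^B_t)^\top|_{\rm F}+|\Theta G^Q_t|_{\rm F}
+|\Theta G^H|_{\rm F}\le\beta\quad\text{a.e.}
\]
Then the rows of $K_t-K^{\rm loc}_t$ belonging to these agents form a matrix of
Frobenius norm at most $C\beta$.
\end{Lemma}

\begin{proof}
The difference $\bar P=P-P^{\rm loc}$ satisfies
$\bar P_t=\E[G^H+\int_t^T\mathcal R_sds\mid\Fc^0_t]$, where
\[
\mathcal R=G^Q+(G^B)^\top P+P^{\rm loc}G^B+(\bB^\top-P^{\rm loc}\mathbf S)\bar P
+\bar P(\bB+G^B-\mathbf SP).
\]
Since $\Theta$ commutes with block-diagonal matrices,
$|\Theta\mathcal R|_{\rm F}\le C\beta+C|\Theta\bar P|_{\rm F}$. Gronwall's lemma, applied
to $t\mapsto\sup_{s\ge t}\esssup_\omega|\Theta\bar P_s|_{\rm F}$, gives
$|\Theta\bar P_t|_{\rm F}\le C\beta$. It remains to multiply by the block-diagonal matrix
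$\bR^{-1/2}\bC^\top$.
\end{proof}

\begin{Theorem}[Uniform comparison]\label{thm:regimes}
Suppose that Assumption~\ref{ass:main} and one of the following conditions hold.
\begin{enumerate}
\item[(a)] \emph{Dense interactions.} The coordinates of $X^i$ are among those of
$\mathsf O^iX$, and $|G^B_t|_{\rm F}+|G^Q_t|_{\rm F}+|G^H|_{\rm F}\le L$.
\item[(b)] \emph{Boundedly shared observations.} Assumption~\ref{ass:fixed} holds and
$\|\sum_i\Pi_i\|\le L$.
\item[(c)] \emph{Local fields on a balanced network.} The observation structure is the
local-field one, $d=m=1$, and Assumption~\ref{ass:fixed} holds. The matrix $G^B=G$ is
deterministic and constant with zero diagonal, and
\[
|Ge_i|+|G^Q_te_i|+|G^He_i|\le L\,|G^\top e_i|\qquad\text{for every }i .
\]
\end{enumerate}
Then $\mu\le C$ and $\Pc\asymp J(\alpha^{\rm ce})-V^{\cent}\asymp\Ec$. In case (a),
$\Pc\le C/N$. In cases (b) and (c), $\Pc\asymp J(\alpha^{\rm tr})-V^{\cent}\asymp\Dc$.
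\end{Theorem}

\begin{proof}
By Theorem~\ref{thm:main} and Proposition~\ref{prop:fixed}, it suffices to bound
$\sum_a\|\rho^a_t\|^2$ in case (a), and $\Lambda$ in cases (b) and (c).

(a) Each agent observes its own state, so $h_t[K^{{\rm loc},a}_t]\in\Hs^{i(a)}_t$. By
\eqref{eq:h} and Lemma~\ref{lem:rows} with $\Theta=\Id$,
\[
\sum_a\|\rho^a_t\|^2\le C|K_t-K^{\rm loc}_t|_{\rm F}^2\le C .
\]

(b) We have $|r^a_t|\le|K^a_t|\le C$ and
$\langle r^a_t,v\rangle^2\le2\langle K^a_t,v\rangle^2+C|\Pi_{i(a)}v|^2$. Summing over $a$
gives $\Lambda\le C$.

(c) Put $\mathsf g_i=G^\top e_i$, so that $S_i=\spn(e_i,\mathsf g_i)$ and
$\mathsf g_i\perp e_i$. Lemma~\ref{lem:rows} with $\Theta=e_ie_i^\top$ gives
$|r^i_t|\le|K^i_t-K^{{\rm loc},i}_t|\le C|\mathsf g_i|$. Hence
\[
\sum_i|r^i_t|^2\Pi_i\preceq C\sum_i\big(|\mathsf g_i|^2e_ie_i^\top+\mathsf g_i\mathsf g_i^\top\big)
\preceq C(\Id+G^\top G).
\]
Moreover $r^i_t=K^i_t-\beta_ie_i-\beta'_i\mathsf g_i$, where
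$\beta_i=\langle K^i_t,e_i\rangle$ and
$\beta'_i=\langle K^i_t-K^{{\rm loc},i}_t,\mathsf g_i\rangle/|\mathsf g_i|^2$, with
$\beta'_i=0$ if $\mathsf g_i=0$. These coefficients are bounded by $C$. The matrix with
rows $r^i_t$ is $K_t-\diag(\beta_i)-\diag(\beta'_i)G$, so its norm is at most $C$. Thus
$\Lambda\le C$.
\end{proof}

Condition (a) holds for interaction kernels bounded in $L^2([0,1]^2)$, as in \cite{Ahmed}.
These kernels may be directed, random and time-dependent. Condition (b) holds when agents
observe states and each state is observed by at most $L$ agents. In our finite-horizon
model, truncating the gain to neighborhoods of bounded size, as proposed in \cite{Shin},
is therefore optimal up to a constant factor of the excess cost. The balance condition in
(c) holds for every symmetric $G$ when $G^Q=G^H=0$, whatever its density. The local
coefficients may be heterogeneous and random in all three cases.

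\subsection{The graphon limit}

Let $I=[0,1]$, divided into $N$ equal cells. To a matrix with $N\times N$ blocks we
associate the step kernel on $I^2$ equal to $N$ times its $(i,j)$ block on the cell $(i,j)$
for $i\ne j$, and to zero on the diagonal cells. Let $\mathsf G^N$ and $\mathsf V^N_t$ be
the kernels associated with $G^B$ and $\bC_t^\top P_t$.

\begin{Corollary}[Criterion for the order $1/N$]\label{cor:graphon}
Consider a sequence of local-field problems satisfying Assumptions~\ref{ass:main}
and~\ref{ass:fixed} and condition (a), with the same constants. Suppose that
$\mathsf G^N\to\mathsf G$ in $L^2(I^2)$ and $\mathsf V^N\to\mathsf V$ in
$L^2(\Omega\times[0,T]\times I^2)$. Suppose also that, for almost every $y\in I$, the $d$
rows of $\mathsf G(y,\cdot)$ are linearly independent in $L^2(I;\R^d)$. Let $S(y)$ be their
span, let $\mathsf V^\ell_t$ be the $\ell$-th row of $\mathsf V_t$, and set
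\[
\mathcal I=\E\int_0^Tt\int_I\sum_{\ell=1}^m\dist^2\big(\mathsf V^\ell_t(y,\cdot),S(y)\big)\,dy\,dt .
\]
Then $c\,\mathcal I\le\liminf_NN\Pc_N\le\limsup_NN\Pc_N\le C\,\mathcal I$.
\end{Corollary}

\begin{proof}
Let $S^N(y)$ be the span of the rows of $\mathsf G^N(y,\cdot)$. Define $\mathcal I_N$ as
$\mathcal I$, with $(\mathsf V^N,S^N)$ in place of $(\mathsf V,S)$. The space $S_i$ contains
all vectors supported on block $i$, so this block can be deleted when computing $r^a_t$.
Since $\bR^{\pm1/2}$ are bounded and block diagonal, $N\Dc\asymp\mathcal I_N$. By
Theorem~\ref{thm:regimes}(a) and Proposition~\ref{prop:fixed}, $N\Pc_N\asymp\mathcal I_N$.

Every subsequence has a further subsequence along which
$\mathsf G^N(y,\cdot)\to\mathsf G(y,\cdot)$ in $L^2(I)$ for almost every $y$. By linear
independence, the projections onto $S^N(y)$ then converge in norm to the projection onto
$S(y)$. Dominated convergence and $\mathsf V^N\to\mathsf V$ give $\mathcal I_N\to\mathcal I$.
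\end{proof}

The two convergence hypotheses hold under \cite[Assumption~8.3]{Ahmed}, by
\cite[Lemma~9.1]{Ahmed}. In that case $\mathsf V$ is the nonlocal gain of the continuum
Riccati system. The price is thus $o(1/N)$ precisely when, almost everywhere, the limiting
feedback uses no aggregate other than the agent's local field.

\subsection{Necessity of a restriction on the overlap}

The next example adapts the basic scheme of index coding \cite{IndexCoding}.

\begin{Proposition}\label{prop:index}
There is a sequence of problems satisfying Assumptions~\ref{ass:main} and~\ref{ass:fixed},
with $d=m=1$ and $T,L,\gamma$ fixed, for which $\Ec\ge c$ and $\Pc\to0$.
\end{Proposition}

\begin{proof}
Let $T=1$, $N=2n+1$ and $\xi=0$. For $j\le n$, let $X^j=W^j$. For $i>n$, let
$dX^i=\alpha^idt+dW^i$. The cost is
\[
\frac1N\E\Big[\int_0^1|\alpha_t|^2dt+\sum_{j=1}^n(X^{n+j}_1-X^j_1)^2\Big].
\]
For $j\le n$, agent $n+j$ observes every state except $X^j$. The other agents observe
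everything. The only nonzero rows of the gain are $K^{n+j}_t=(e_{n+j}-e_j)/(2-t)$, $j\le n$.
Thus $|r^{n+j}_t|\ge1/2$, and $\Ec\ge c$ by Proposition~\ref{prop:fixed}.

Fix $\varepsilon>0$. Choose a uniform time grid $(t_\ell)$ and a quantizer
$\mathsf q:\R\to\{0,\dots,n_0-1\}$, with one representative value for each label. We choose
them so that estimating $W^j_t$ on $[t_{\ell+1},t_{\ell+2})$ by the representative of
$\mathsf q(W^j_{t_\ell})$, and by zero on $[0,t_1)$, has integrated mean squared error at most
$\varepsilon$. On $[t_\ell,t_{\ell+1})$, agent $N$ uses the control $\beta s_\ell$, where
\[
s_\ell=\sum_{j=1}^n\mathsf q(X^j_{t_\ell})\bmod n_0\ \in\{0,\dots,n_0-1\}.
\]
At time $t_{\ell+1}$, each agent decodes $s_\ell$ by rounding the rescaled increment of $X^N$.
The probability of error tends to zero as $\beta\to\infty$, uniformly in $n$. Agent $n+j$
subtracts modulo $n_0$ the $n-1$ terms that it knows, and takes the corresponding
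representative. For $\beta$ large and independent of $n$, this gives a bounded estimate
$\widehat X^j$ with $\E\int_0^1|\widehat X^j_t-X^j_t|^2dt\le2\varepsilon$.

Let $\alpha^{n+j}_t=-(X^{n+j}_t-\widehat X^j_t)/(2-t)$ and $\alpha^j=0$ for $j\le n$. By
\eqref{eq:fund}, $\Pc\le(2n\varepsilon+\beta^2n_0^2)/N$. Hence $\limsup_n\Pc\le\varepsilon$.
\end{proof}

\section{The price on undirected networks}\label{sec:networks}

Let $G$ be a deterministic symmetric $N\times N$ matrix with $\|G\|\le1$. Fix $b,g\in\R$ and
two polynomials $\mathfrak q,\mathfrak h$ that are non-negative on $[-1,1]$. In this section
the agents are scalar, and
\begin{equation}\label{eq:model}
\begin{gathered}
dX^i_t=\big[A^i_t+bX^i_t+g(GX_t)^i+\alpha^i_t\big]dt+dW^i_t+\Sigma^{0,i}_tdW^0_t,\\
J(\alpha)=\frac1N\E\Big[\int_0^T\big(\langle X_t,\mathfrak q(G)X_t\rangle+|\alpha_t+\iota_t|^2\big)dt
+\langle X_T,\mathfrak h(G)X_T\rangle\Big].
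\end{gathered}
\end{equation}
For an integer $k\ge0$, let $\Pc_k(G)$ be the price when agent $i$ observes $(G^jX)^i$ for
$0\le j\le k$, so that
\[
S_i=\spn(e_i,Ge_i,\dots,G^ke_i).
\]
The case $k=0$ is own-state feedback. For $g\ne0$, the case $k=1$ is the local-field
structure. Constants now depend only on $b,g,\mathfrak q,\mathfrak h,T$ and $k$.

As in graphon control \cite{GaoCaines}, the Riccati equation is solved by diagonalizing $G$.
One has $K_t=P_t=p_t(G)$, where
\begin{equation}\label{eq:p}
-\partial_tp_t(z)=\mathfrak q(z)+2(b+gz)p_t(z)-p_t(z)^2,\qquad p_T(z)=\mathfrak h(z).
\end{equation}
The function $p$ is smooth on $[0,T]\times[-1,1]$. Our nondegeneracy condition is
\begin{equation}\tag{$\mathrm N_k$}
\text{for some }t\in[0,T],\ \partial_z^{k+1}p_t\text{ has no zero in }[-1,1].
\end{equation}

\begin{Lemma}\label{lem:nondeg}
Condition $(\mathrm N_k)$ holds for every $k$ if $g\ne0$ and $\mathfrak q,\mathfrak h$ are
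constants, not both zero. Condition $(\mathrm N_1)$ also holds if $\mathfrak h$ has degree
two, or if $\mathfrak h=0$ and $\mathfrak q$ has degree two.
\end{Lemma}

\begin{proof}
Let $\tau=T-t$. The Taylor coefficients $c_n(z)$ of $p$ in $\tau$ satisfy $c_0=\mathfrak h$ and
\[
(n+1)c_{n+1}=\mathfrak q\mathbf 1_{\{n=0\}}+2(b+gz)c_n-\sum_{j=0}^nc_jc_{n-j}.
\]
Suppose that $\mathfrak q,\mathfrak h$ are constants and $g\ne0$. If $\mathfrak h>0$, induction
shows that $c_n$ has degree $n$ and leading coefficient $\mathfrak h(2g)^n/n!$. Hence
$\partial_z^np=\mathfrak h(2g)^n\tau^n+O(\tau^{n+1})$, uniformly on $[-1,1]$. If
$\mathfrak h=0$, then $c_{n+1}$ has degree $n$ and leading coefficient
$\mathfrak q(2g)^n/(n+1)!$. Hence
$\partial_z^np=\mathfrak q(2g)^n\tau^{n+1}/(n+1)+O(\tau^{n+2})$. In both cases, take $n=k+1$ and
$\tau$ small. The last assertion follows from $\partial_z^2p_T=\mathfrak h''$ and, when
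$\mathfrak h=0$, from $\partial_z^2p=\mathfrak q''\tau+O(\tau^2)$.
\end{proof}

\subsection{Spectral estimates}

For a finitely supported positive measure $\nu$ and $j\ge0$, let $\mathsf d_j(f;\nu)$ be the
$L^2(\nu)$ distance from $f$ to the polynomials of degree less than $j$. In particular
$\mathsf d_0(f;\nu)=\|f\|_{L^2(\nu)}$. The next lemma is a discrete form of a classical formula
of approximation theory; see \cite{Phillips}.

\begin{Lemma}\label{lem:mean}
If $\nu$ is supported in $[-\varepsilon,\varepsilon]$ and $f$ is $C^j$ on this interval, there is
$z_*\in[-\varepsilon,\varepsilon]$ such that
\[
\mathsf d_j(f;\nu)=\frac{|f^{(j)}(z_*)|}{j!}\,\mathsf d_j(z^j;\nu).
\]
\end{Lemma}

\begin{proof}
Both sides vanish if $\nu$ has at most $j$ atoms. Otherwise $\mathsf d_j(f;\nu)^2$ is the Gram
determinant of $(1,\dots,z^{j-1},f)$ divided by that of $(1,\dots,z^{j-1})$. By the
Cauchy--Binet formula, the numerator is the following sum over atoms:
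\[
\sum_{z_0<\dots<z_j}f[z_0,\dots,z_j]^2\prod_l\nu(\{z_l\})\prod_{l<l'}(z_{l'}-z_l)^2 .
\]
The divided difference $f[z_0,\dots,z_j]$ is a value of $f^{(j)}/j!$, and it equals one for
$f=z^j$. We conclude by the intermediate value theorem.
\end{proof}

Let $\nu_i$ be the spectral measure of $G$ at $e_i$. For $\varepsilon\in(0,1]$, let
$\nu_i^\varepsilon$ be its restriction to $[-\varepsilon,\varepsilon]$, and let $S_0^\varepsilon$
be the span of the eigenvectors of $G$ with eigenvalues outside this interval. We consider the
enlarged observation spaces $S_i+S_0^\varepsilon$, with common subspace $S_0=S_0^\varepsilon$.
For $\varepsilon=1$ nothing is added.

\begin{Lemma}[Overlap of Krylov spaces]\label{lem:krylov}
For the enlarged structure, $|r^i_t|=\mathsf d_{k+1}(p_t;\nu^\varepsilon_i)$ and
$\Lambda\le C\varepsilon^{2k+2}$.
\end{Lemma}

\begin{proof}
Let $v_i$ be the projection of $e_i$ onto $(S_0^\varepsilon)^\perp$. The map $f\mapsto f(G)v_i$ is
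an isometry from $L^2(\nu_i^\varepsilon)$ into $\R^N$. It sends the polynomials of degree at most
$k$ onto $\operatorname{Ran}\Pi_i$. This proves the first claim.

If $\nu^\varepsilon_i$ has at most $k+1$ atoms, then $r^i_t=0$, and we discard the index $i$. For
the other indices, let $\pi_{ij}$, $0\le j\le k+1$, be the monic orthogonal polynomials of
$\nu^\varepsilon_i$. Put $y_{ij}=\pi_{ij}(G)v_i$, so that
$|y_{ij}|=\mathsf d_j(z^j;\nu^\varepsilon_i)$. Let $\mathsf Y_j$ be the matrix with columns
$(y_{ij})_i$.

The zeros of $\pi_{ij}$ lie in $[-\varepsilon,\varepsilon]$, so its coefficient $c_{ijl}$ of $z^l$
satisfies $|c_{ijl}|\le\binom jl\varepsilon^{j-l}$. We have
$\mathsf Y_j=\sum_lG^l\mathsf Y_0\diag_i(c_{ijl})$ and $\|G^l\mathsf Y_0\|\le\varepsilon^l$. Hence
\begin{equation}\label{eq:Yj}
\|\mathsf Y_j\|\le(2\varepsilon)^j .
\end{equation}
Since $z\pi_{ij}$ is monic of degree $j+1$, we also have $|y_{i,j+1}|\le\varepsilon|y_{ij}|$.
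Lemma~\ref{lem:mean} then gives $|r^i_t|\le C|y_{i,k+1}|\le C\varepsilon^{k+1-j}|y_{ij}|$. Using
$\Pi_i=\sum_{j\le k}y_{ij}y_{ij}^\top/|y_{ij}|^2$ and \eqref{eq:Yj}, we obtain
\[
\sum_i|r^i_t|^2\Pi_i\preceq C\sum_{j=0}^k\varepsilon^{2(k+1-j)}\mathsf Y_j\mathsf Y_j^\top
\preceq C\varepsilon^{2k+2}\,\Id .
\]

Next let $f$ be $p_t$ minus its Taylor polynomial of degree $k$ at zero. Then
$|f^{(j)}|\le C\varepsilon^{k+1-j}$ on $[-\varepsilon,\varepsilon]$ for $j\le k$, and
\[
r^i_t=f(G)v_i-\sum_{j=0}^k\beta_{ij}y_{ij},\qquad
\beta_{ij}=\frac{\langle f(G)v_i,y_{ij}\rangle}{|y_{ij}|^2}.
\]
Since $\pi_{ij}$ is orthogonal to polynomials of lower degree, Lemma~\ref{lem:mean} gives
\[
|\beta_{ij}|\le\frac{\mathsf d_j(f;\nu^\varepsilon_i)}{|y_{ij}|}\le C\varepsilon^{k+1-j}.
\]
The matrix with columns $r^i_t$ is $f(G)\mathsf Y_0-\sum_j\mathsf Y_j\diag_i(\beta_{ij})$. By
\eqref{eq:Yj} its norm is at most $C\varepsilon^{k+1}$, which completes the bound on $\Lambda$.
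\end{proof}

\subsection{The order of the price on every network}

\begin{Theorem}[Price on an undirected network]\label{thm:law}
In the model \eqref{eq:model}, set
\[
\eta_k(G)=\frac1N\sum_{i=1}^N\dist^2\big(G^{k+1}e_i,\ \spn(e_i,Ge_i,\dots,G^ke_i)\big).
\]
Then $\Pc_k(G)\le C\eta_k(G)$, and this bound is achieved by the truncated feedback. If
$(\mathrm N_k)$ holds, then also $\Pc_k(G)\ge c\,\eta_k(G)$. The constants do not depend on $N$ or
on the symmetric matrix $G$ with $\|G\|\le1$.
\end{Theorem}

\begin{proof}
Lemma~\ref{lem:krylov} with $\varepsilon=1$ gives $\Lambda\le C$. By Theorem~\ref{thm:main} and
Proposition~\ref{prop:fixed},
\[
\Pc_k(G)\asymp J(\alpha^{\rm tr})-V^{\cent}\asymp\Dc
=\frac1N\sum_i\int_0^Tt\,\mathsf d_{k+1}(p_t;\nu_i)^2dt .
\]
Moreover $\eta_k(G)=N^{-1}\sum_i\mathsf d_{k+1}(z^{k+1};\nu_i)^2$. The function
$|\partial_z^{k+1}p|$ is bounded on $[0,T]\times[-1,1]$. Under $(\mathrm N_k)$, by continuity, it
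is bounded away from zero for all $z\in[-1,1]$ and all $t$ in a nontrivial interval. Both bounds
follow from Lemma~\ref{lem:mean}.
\end{proof}

\begin{Remark}[Regular graphs]\label{rem:graphs}
Let $G$ be the adjacency matrix of a $\Delta$-regular graph, divided by $\Delta\ge2$. Then
$\eta_0(G)=1/\Delta$ for every such graph. Let $n_{ij}$ be the number of common neighbors of $i$
and $j$, and let $\bar n_i$ be its average over the neighbors $j$ of $i$. Since
$(G^2)_{ij}=n_{ij}/\Delta^2$,
\[
\eta_1(G)=\frac1{N\Delta^4}\sum_i\Big[\sum_{j\sim i}(n_{ij}-\bar n_i)^2
+\sum_{j\not\sim i,\ j\ne i}n_{ij}^2\Big].
\]
This quantity vanishes exactly for disjoint unions of cliques. It equals $(\Delta-1)/\Delta^3$
when the girth is at least five, and $(\Delta-1)/\Delta^2$ for the complete bipartite graph. For
the Paley graph it equals $1/(2(N-1))$. After normalization, Paley graphs and complete graphs have
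the same limit in cut norm. Under $(\mathrm N_1)$, the order of the price is therefore not
determined by the cut-norm limit.
\end{Remark}

\begin{Remark}[Two communities]
Split an even number $N\ge4$ of agents into two equal groups. Let $G_{ij}=1/N$ within a group,
including $i=j$, and $G_{ij}=s/N$ across groups, where $s\in[0,1]$. The measure $\nu_i$ puts mass
$1/N$ at each of $(1\pm s)/2$ and the remaining mass at zero. The determinant formula in the proof
of Lemma~\ref{lem:mean} gives, under $(\mathrm N_1)$,
\[
\Pc_1(G)\asymp\frac{s^2(1-s)^2}{N},
\]
uniformly in $s$ and $N$. The price vanishes for a homogeneous population and for two separate
ones, and is of order $1/N$ for each fixed $s$ in between.
\end{Remark}

\subsection{The leading constant on graphs of large girth}

On a regular graph the eigenvalue one can keep the overlap from being small. We deal with this by
revealing the large spectral modes to all agents. When the girth is large, doing so hardly changes
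the filtering error. Define
\[
a_t=\frac{\partial_z^{k+1}p_t(0)}{(k+1)!},\qquad
\sigma_t^2=\int_0^t\exp\Big(2\int_s^t(b-p_r(0))\,dr\Big)ds,\qquad
\kappa_k=\int_0^Ta_t^2\sigma_t^2\,dt .
\]
Under $(\mathrm N_k)$ we have $\kappa_k>0$.

\begin{Theorem}[Exact leading term]\label{thm:girth}
In the model \eqref{eq:model}, let $G$ be $\Delta^{-1}$ times the adjacency matrix of a
$\Delta$-regular graph with $\Delta\ge2$ and girth at least $2k+5$. Then
\[
\big|\Delta^{k+1}\Pc_k(G)-\kappa_k\big|\le C\Delta^{-1/3}.
\]
\end{Theorem}

\begin{proof}
\textit{Step 1: comparison with the tree.}
Let $\nu$ be the spectral measure at the root of the normalized adjacency operator of the
$\Delta$-regular tree. It is supported in $[-1,1]\cap[-2\Delta^{-1/2},2\Delta^{-1/2}]$
\cite{Kesten}. A closed walk shorter than the girth traces a tree. Hence every $\nu_i$ has the
same moments as $\nu$ up to order $2k+4$. For every polynomial $f$ of degree at most $k+1$, it
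follows that
\begin{equation}\label{eq:tree}
\int f^2d\nu_i=\int f^2d\nu,\qquad\int z^2f^2d\nu_i\le\frac4\Delta\int f^2d\nu .
\end{equation}
Let $\pi$ be the monic orthogonal polynomial of degree $k+1$ for $\nu$. On the tree, polynomials
of degree at most $k$ applied to the root give all radial functions supported in the ball of
radius $k$. Thus $\pi$ gives $\Delta^{-k-1}$ times the indicator of the sphere of radius $k+1$, and
\begin{equation}\label{eq:pi}
\int\pi^2d\nu=\frac{\Delta(\Delta-1)^k}{\Delta^{2k+2}}=(1-\Delta^{-1})^k\Delta^{-k-1}.
\end{equation}

\medskip\noindent\textit{Step 2: upper bound.}
Let $z_0,\dots,z_k$ be the zeros of $\pi$, and let $\ell_t$ be the polynomial of degree at most $k$
interpolating $p_t$ at these points. On $[-1,1]$,
\[
p_t(z)-\ell_t(z)=p_t[z_0,\dots,z_k,z]\,\pi(z)=\big(a_t+O(|z|+\Delta^{-1/2})\big)\pi(z).
\]
In particular $\ell_t(z)=p_t(0)+O(|z|+\Delta^{-1/2})$. Since $\ell_t(G)e_i\in S_i$, the choice
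$\varrho^i_t=h_t[(p_t-\ell_t)(G)e_i]$ defines an affine strategy. For this strategy
\[
u_t=(p_t-\ell_t)(G)x_t,\qquad dx_t=(b+gG-\ell_t(G))x_t\,dt+dW_t .
\]
The covariance of $x_t$ is $\varsigma_t(G)$, where
\[
\varsigma_t(z)=\int_0^t\exp\Big(2\int_s^t(b+gz-\ell_r(z))\,dr\Big)ds
=\sigma_t^2+O(|z|+\Delta^{-1/2}).
\]
By \eqref{eq:fund},
\[
\Pc_k(G)\le\frac1N\sum_i\int\big(\kappa_k+C|z|+C\Delta^{-1/2}\big)\pi(z)^2\,\nu_i(dz).
\]
The Cauchy--Schwarz inequality and \eqref{eq:tree} give
$\int|z|\pi^2d\nu_i\le2\Delta^{-1/2}\int\pi^2d\nu$. With \eqref{eq:pi}, we obtain
$\Delta^{k+1}\Pc_k(G)\le\kappa_k+C\Delta^{-1/2}$.

\medskip\noindent\textit{Step 3: lower bound.}
Since $\Pc_k(G)\ge0$, we may assume that $\Delta$ is large. Set $\varepsilon=\Delta^{-1/3}$, and let
$\Ec^\varepsilon$ be the filtering error of the enlarged structure of Lemma~\ref{lem:krylov}. A
control which is decentralized for the original structure is also decentralized for the enlarged
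one. Theorem~\ref{thm:main}, Proposition~\ref{prop:fixed} and Lemma~\ref{lem:krylov} therefore give
\begin{equation}\label{eq:enlarged}
\Pc_k(G)\ge(1+C\varepsilon^{k+1})^{-2}\,\Ec^\varepsilon .
\end{equation}

Here $M_t=b+gG-p_t(G)$ and $\bD=\Id$. On the eigenspace of $G$ with eigenvalue $z$, the operator
\eqref{eq:T} acts as an operator $\Tc_z$ in the time variable only. These operators satisfy
\[
\|\Tc_z-\Tc_0\|\le C|z|,\qquad\|\Tc_0^{-1}\|\le C,\qquad\|\Tc_0\mathbf 1_{[0,t]}\|=\sigma_t .
\]
Let $f\in\mathbf 1_{[0,t]}r^i_t+L^2([0,t];S_i+S^\varepsilon_0)$, and let $f'$ be its pointwise
projection onto $(S_0^\varepsilon)^\perp$. The component of $f'$ along $r^i_t$ is
$\mathbf 1_{[0,t]}r^i_t$. Since $\Tc$ preserves the eigenspaces of $G$, and $\Tc_0$ commutes with
every spatial projection,
\[
\|\Tc f\|\ge\|\Tc f'\|\ge(1-C\varepsilon)\|\Tc_0f'\|\ge(1-C\varepsilon)\,\sigma_t|r^i_t| .
\]
Combining this with \eqref{eq:HT} and Lemmas~\ref{lem:mean} and~\ref{lem:krylov}, we get
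\begin{equation}\label{eq:rholow}
\|\rho^i_t\|^2\ge\big(a_t^2\sigma_t^2-C\varepsilon\big)^+\,\mathsf d_{k+1}(z^{k+1};\nu^\varepsilon_i)^2 .
\end{equation}
For every monic polynomial $\tilde\pi$ of degree $k+1$, Markov's inequality and \eqref{eq:tree} give
\[
\int\tilde\pi^2d\nu^\varepsilon_i\ge\Big(1-\frac4{\Delta\varepsilon^2}\Big)\int\tilde\pi^2d\nu
\ge(1-4\varepsilon)\int\pi^2d\nu .
\]
Insert this and \eqref{eq:pi} into \eqref{eq:rholow}, integrate in $t$, and average over $i$. We
find $\Delta^{k+1}\Ec^\varepsilon\ge\kappa_k-C\varepsilon$. The conclusion follows from
\eqref{eq:enlarged}.
\end{proof}

\section{Conclusion}

For additive private noise acting in every controlled direction, the price of decentralization is
comparable with a Kalman filtering error computed from the centralized solution. The comparison
covers all nonlinear strategies, and its constants depend only on the overlap parameter $\mu$. For
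identical scalar agents satisfying $(\mathrm N_k)$, it gives the order of the price on every
undirected network of bounded norm, and the leading constant on regular graphs of large degree and
girth. In the dense regime the overlap need not be small, and we have determined the price only up
to constants. Volatilities depending on the state or the control, non-Gaussian initial states and
estimates uniform in the horizon are not covered by our argument.

\appendix

\section{Proof of Proposition~\ref{prop:delay}}\label{app:delay}

Suppose that, for almost every $s\le t$, $\alpha^i_s$ is measurable with respect to both
$\mathcal X^i_s$ and $\Yc^i_s$. Consider the $i$-th line of \eqref{eq:state} in integrated form on
$[0,t]$. All its terms are adapted to both filtrations, except possibly
\[
\int_0^\cdot(G^B_sX_s)^i\,ds\qquad\text{and}\qquad\int_0^\cdot D^i_s\,dW^i_s .
\]
The first is adapted to $\Yc^i$ and the second to $\mathcal X^i$. By the equation, each is then
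adapted to both. Since $D^i$ is injective and $\F^0$-progressive, the second determines $W^i$. Thus
$\mathcal X^i_s=\Yc^i_s$ for $s\le t$.

Now consider a control that uses $\Fc^0_t$ together with either one of these two filtrations
delayed by $\delta$. Induction over intervals of length $\delta$ shows that $\mathcal X^i=\Yc^i$ on
$[0,T]$. In particular $\Ac^\delta\subset\Ac^{\dec}$, which proves the first inequality.

Let $\alpha$ be the affine strategy associated with $\varrho$. Define $\varrho^{a,\delta}_t$ by
requiring that $h_t[K^a_t]-\varrho^{a,\delta}_t$ be the projection of $h_t[K^a_t]-\varrho^a_t$ onto
$\Hs^{i(a)}_{(t-\delta)^+}$. The corresponding affine strategy $\alpha^\delta$ uses only
$\Fc^0_t\vee\Yc^i_{(t-\delta)^+}$, so it belongs to $\Ac^\delta$.

The union over $\delta>0$ of the spaces $\Hs^i_{(t-\delta)^+}$ is dense in $\Hs^i_t$. Hence
$\varrho^{a,\delta}_t\to\varrho^a_t$ in $\Hs$ almost everywhere as $\delta\downarrow0$, with a
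uniform bound. In the notation of Lemma~\ref{lem:affine}, it follows that $\zeta^\delta\to\zeta$ in
$L^2(dt\otimes d\mathbb P)$, and that $\Vc^\delta\to\Vc$ almost surely in Hilbert--Schmidt norm. The
estimate \eqref{eq:volterra} holds for $\Vc^\delta$ with a constant $\lambda'$ that may depend on $N$
but not on $\delta$. Dominated convergence in the Neumann series gives $u^\delta\to u$ in
$L^2(dt\otimes d\mathbb P)$. By \eqref{eq:fund}, $J(\alpha^\delta)\to J(\alpha)$, which proves the
second inequality.\qed

\end{document}
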